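\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=cyan]{hyperref}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}

\begin{document}
\title[Stationarity for the restarted accelerated rearrangement method]{A half-space proof of stationarity for \\ the restarted accelerated rearrangement method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the stationarity theorem of Kao, Mohammadi, and Osting for the restarted accelerated rearrangement method in two-phase composite optimization. The derivative at an accumulation point defines a half-space that contains every iterate, and one application of H\"older's inequality shows that this half-space contains the whole relaxed admissible set. The proof uses neither compactness nor an estimate of the gain in the objective per step. As a separate complement, we prove a local form of their one-dimensional convergence rate and show that their error bound needs an additional factor, linear in the iteration number.
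\end{abstract}

\maketitle

\section{Introduction}
In a two-phase composite optimization problem, one places prescribed amounts of two materials in a domain so as to optimize a quantity determined by a PDE. Problems of this kind occur in the design of vibrating membranes \cite{CGIKO,CoxMcL} and in the allocation of resources to a population \cite{KM}; see \cite{Henrot} for background.

The rearrangement method (RM), or thresholding algorithm, goes back to C\'ea, Gioan, and Michel \cite{CGM}. At each step it moves the denser phase to the region where the derivative of the objective is largest. Its convergence has been proved for the one-dimensional Poisson problem \cite{KMO21}, for three control problems with large volume constraints \cite{CMP}, and near smooth local optimizers of the Dirichlet energy on the two-dimensional torus \cite{FM}. Kao, Mohammadi, and Osting \cite{KMO} recently added momentum and restarts to the method. Their main theorem, which concerns a general convex objective, says that accumulation points of the restart iterates are stationary. The purpose of this note is to simplify the proof of that theorem.

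\subsection*{Formulation of the problem and the methods.}
Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain, $0<f_-<\overline f<f_+$ are constants, and $\langle g,f\rangle=\int_\Omega gf\,dx$. Put $\delta=(\overline f-f_-)/(f_+-f_-)$ and $V=\delta|\Omega|$. For measurable $D\subset\Omega$, write $f_D=f_-+(f_+-f_-)\chi_D$. The \emph{admissible set} and its relaxation are
\[
\A=\{f_D\colon |D|=V\}
\quad\subset\quad
\B=\Big\{f\in L^\infty(\Omega)\colon f_-\le f\le f_+,\ \int_\Omega f\,dx=\overline f\,|\Omega|\Big\}.
\]
The problem is to maximize over $\A$ a convex, Fr\'echet differentiable functional $J\colon\B\subset L^2(\Omega)\to\mathbb R$. Such a functional satisfies
\begin{equation}\label{e:convex}
\langle J'(\varphi),\,f-\varphi\rangle\le J(f)-J(\varphi),\qquad f,\varphi\in\B.
\end{equation}
A model example is the Poisson energy $J(f)=\frac12\int_\Omega fu\,dx$, where $u\in H^1_0(\Omega)$ solves $-\Delta u=f$.

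Starting from $f_0\in\A$, the RM chooses
\begin{equation}\label{e:RM}
f_{k+1}\in\arg\max_{f\in\A}\ \langle J'(f_k),\,f\rangle .
\end{equation}
The \emph{restarted accelerated rearrangement method (RARM)} of \cite{KMO} first tries
\begin{equation}\label{e:RARM}
\tilde f_{k+1}\in\arg\max_{f\in\A}\ \big\langle J'(f_k)+\theta_k'\big(J'(f_k)-J'(f_{k-1})\big),\,f\big\rangle,
\qquad \theta_k'=\frac{k-k_0}{k-k_0+3},
\end{equation}
where $k_0$ is the index of the latest restart, initially $0$. If $J(\tilde f_{k+1})>J(f_k)$, it sets $f_{k+1}=\tilde f_{k+1}$. If not, it \emph{restarts}: $k_0$ is reset to $k$, so that $\theta_k'=0$, and $f_{k+1}$ is given by \eqref{e:RM}. Ties in \eqref{e:RM} and \eqref{e:RARM} may be broken arbitrarily.

\subsection*{Summary of results and outline.}
In Section~\ref{s:Stat} we prove \cite[Theorem~2.1]{KMO}, with its hypotheses and conclusions unchanged; see Theorem~\ref{t:Stat}. We know of two earlier routes to this result.

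The proof in \cite{KMO} starts from a limit $\hat f$ of restart iterates $f_l$ and uses weak-$*$ compactness to extract a second limit from their successors $f_{l+1}$. It passes to the limit in \eqref{e:RM}, shows through the existence of a maximizer that the two limits have the same objective value, and concludes by contradiction. The two-valued form of $\hat f$ is then obtained from a uniqueness lemma of Burton \cite{Burton} and the bathtub principle.

A shorter route comes from viewing \eqref{e:RM} as the conditional gradient method with unit step. The standard finite-dimensional analysis of that method is \cite[Theorem~6]{LT} (numbered as in the arXiv version), which follows Mangasarian \cite{Mangasarian}; see also \cite{AK,JNRS}. It adapts to RARM by treating the restarts as spacer steps in the sense of \cite{Zangwill}. One bounds the gap $\max_f\langle J'(f_l),f-f_l\rangle$ by the gain $J(f_{l+1})-J(f_l)$, shows that the gains tend to zero, and passes to the limit in the pairing, in which both factors vary.

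The proof below needs no second limit point, no gap function, and no limit of a product. It observes that \emph{all} iterates lie in the fixed half-space $\{f\colon\langle J'(\hat f),f-\hat f\rangle\le0\}$, after which stationarity is the single line \eqref{e:chain}. Only the order of the objective values matters. As a result, the argument extends to quasiconvex objectives, for which the gap need not be bounded by the gain; see Remark~\ref{r:quasi}. Its two ingredients are classical: the half-space property of sublevel sets \cite{AE} and the identity behind the bathtub principle \cite[Theorem~1.14]{LL}. We derive both where they are used.

Section~\ref{s:Rate} is independent of Section~\ref{s:Stat}. It concerns the other theorem of \cite{KMO}, a one-dimensional rate obtained there by formal linearization. We confirm the contraction factor $r^*$ near the optimizer, and show that the stated bound $O((r^*)^k)$ must be replaced by $O(k(r^*)^k)$. Section~\ref{s:Disc} contains a brief discussion.

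\section{Properties of the accelerated methods}

\subsection{Stationarity of accumulation points of the restart iterates}\label{s:Stat}
We first recall how a linear functional is maximized over $\B$. For $g\in L^1(\Omega)$, let
\[
c(g)=\sup\{s\in\mathbb R\colon |\{g\ge s\}|\ge V\}.
\]
The number $c=c(g)$ is finite because $0<V<|\Omega|$, and $|\{g>c\}|\le V\le|\{g\ge c\}|$ by continuity of measure. Choose any set $D$ of measure $V$ with $\{g>c\}\subset D\subset\{g\ge c\}$. For $f\in\B$, the difference $f_D-f$ has integral zero, is nonnegative on $D$, and is nonpositive off $D$. Hence
\begin{equation}\label{e:bathtub}
\langle g,\,f_D-f\rangle=\langle g-c,\,f_D-f\rangle=\int_\Omega|g-c|\,|f_D-f|\,dx\ \ge\ 0 .
\end{equation}
Since $f_D\in\A$, the functional $\langle g,\cdot\rangle$ has the same maximum over $\A$ as over $\B$.

\begin{thm}[Stationarity for RARM {\cite[Theorem~2.1]{KMO}}]\label{t:Stat}
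Let $J\colon\B\to\mathbb R$ be convex and Fr\'echet differentiable. Suppose that, for sequences in $\B$,
\[
\varphi_n\wsto\varphi\ \text{ in }L^\infty(\Omega)
\quad\Longrightarrow\quad
J(\varphi_n)\to J(\varphi)\ \text{ and }\ \|J'(\varphi_n)-J'(\varphi)\|_{L^1(\Omega)}\to0 .
\]
Let $\{f_k\}\subset\A$ be a run of RARM, and let $\K$ be an infinite set of indices $l$ with $\theta_l'=0$. Let $\hat f$ be any weak-$*$ accumulation point of $\{f_l\}_{l\in\K}$.

\smallskip\noindent
(i) We have $\hat f\in\B$ and $\langle J'(\hat f),\,f-\hat f\rangle\le0$ for every $f\in\B$.

\smallskip\noindent
(ii) If each level set of $\hat g:=J'(\hat f)$ is null, then $\hat f=f_{\hat D}\in\A$, where $\hat D=\{\hat g\ge c(\hat g)\}$.
\end{thm}

\begin{proof}
(i) Fix a subsequence of $\{f_l\}_{l\in\K}$ with weak-$*$ limit $\hat f$. The constraints defining $\B$ pass to this limit, so $\hat f\in\B$. The values $J(f_k)$ are nondecreasing: at accepted steps by definition, and at restarts by \eqref{e:convex} and \eqref{e:RM}. They tend to $J(\hat f)$ along the subsequence, so none of them exceeds $J(\hat f)$. By \eqref{e:convex},
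\begin{equation}\label{e:half}
\langle\hat g,\,f_k-\hat f\rangle\le0\qquad\text{for every }k.
\end{equation}
Let $f\in\B$ and $l\in\K$. Using \eqref{e:half} with $k=l+1$, and then the fact that $f_{l+1}$ maximizes $\langle J'(f_l),\cdot\rangle$ over $\B$, we get
\begin{equation}\label{e:chain}
\langle\hat g,\,f-\hat f\rangle
\le\langle\hat g,\,f-f_{l+1}\rangle
\le\langle\hat g-J'(f_l),\,f-f_{l+1}\rangle
\le(f_+-f_-)\,\|\hat g-J'(f_l)\|_{L^1(\Omega)}.
\end{equation}
The right side tends to zero along the subsequence.

(ii) The set $\{\hat g=c(\hat g)\}$ is null, so $|\hat D|=V$. Apply \eqref{e:bathtub} with $g=\hat g$, $D=\hat D$, and $f=\hat f$. Its left side is nonpositive by (i), so $|\hat g-c(\hat g)|\,|f_{\hat D}-\hat f|=0$ a.e. Thus $\hat f=f_{\hat D}$ a.e.
\end{proof}

\begin{rem}\label{r:cont}
The weak-$*$ continuity of $J$ need not be assumed. It served only to give $J(f_k)\le J(\hat f)$. For $l\ge k$, monotonicity and \eqref{e:convex} give $J(f_k)\le J(f_l)\le J(\hat f)+\langle J'(f_l),f_l-\hat f\rangle$, and the last term tends to zero along the subsequence by the hypothesis on $J'$. Note also that (ii) uses only the one level set $\{\hat g=c(\hat g)\}$.
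\end{rem}

\begin{rem}\label{r:quasi}
Keep both continuity hypotheses, and agree that \eqref{e:RM} returns $f_k$ whenever $f_k$ is itself a maximizer. Then Theorem~\ref{t:Stat} holds for \emph{quasiconvex} $J$, that is, for $J$ with convex sublevel sets. Indeed, if $J(f)\le J(\varphi)$, then $J(\varphi+t(f-\varphi))\le J(\varphi)$ for $t\in[0,1]$. Differentiating at $t=0$ gives the condition of Arrow and Enthoven \cite{AE},
\[
J(f)\le J(\varphi)\quad\Longrightarrow\quad\langle J'(\varphi),\,f-\varphi\rangle\le0 .
\]
Its contrapositive shows that an RM step with $f_{k+1}\ne f_k$ increases $J$, and the condition itself gives \eqref{e:half}. Convexity was used nowhere else in the proof.
\end{rem}

\subsection{Convergence rate of the modified method for the 1D Poisson problem}\label{s:Rate}
Consider the Poisson energy on $\Omega=(-1,1)$, whose maximizer is $f^*=f_{[-\delta,\delta]}$. By \cite{KMO21} (see also \cite[Section~2.2]{KMO}), an RM step moves the center $y$ of the interval $D=[y-\delta,y+\delta]$ to $h(y)$, where for small $y\ge0$
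\[
h(y)=y-\frac{2}{f_+-f_-}\Big[f_+\delta-\sqrt{f_+^2\delta^2-y\,\delta\,(f_+-f_-)\,\overline f}\,\Big].
\]
By reflection, $h(-y)=-h(y)$. Taylor expansion gives constants $C,\rho>0$ such that
\begin{equation}\label{e:taylor}
|h(y)-Ly|\le C(Ly)^2\quad\text{if }|Ly|\le\rho,
\qquad\text{where } L=\Big(1-\frac{f_-}{f_+}\Big)(1-\delta)\in(0,1).
\end{equation}
Write $r=r^*=1-\sqrt{1-L}$, so that $L=2r-r^2$ and $0<r<L$. The modified method of \cite{KMO} is
\begin{equation}\label{e:mod}
y_{k+1}=h(\tilde y_k),\qquad \tilde y_k=y_k+\theta^*(y_k-y_{k-1}),\qquad
\theta^*=\frac{2-L-2\sqrt{1-L}}{L}=\frac{r^2}{L},
\end{equation}
for $k\ge0$. The weight $\theta^*$ is chosen there to make $r$ a double characteristic root of the linearized recurrence. We control the nonlinear term by rescaling and summing, a standard device for perturbed linear difference equations.

\begin{thm}[Local rate for \eqref{e:mod}]\label{t:Rate}
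If $\varepsilon=|y_0|+|y_{-1}|$ is small enough, then there are $a,b\in\mathbb R$ with
\[
y_k=(a+bk+o(1))\,r^k .
\]
Either $y_{k+1}/y_k\to r$, or $y_k=0$ for all large $k$. If $y_{-1}=y_0\ne0$, then $b\ne0$.
\end{thm}

\begin{proof}
Put $w_k=r^{-k}y_k$ and $d_k=w_k-w_{k-1}$, so that $|w_0|,|d_0|\le\varepsilon$. We have $L\tilde y_k=2ry_k-r^2y_{k-1}=r^{k+1}(w_k+d_k)$. Therefore \eqref{e:taylor} gives
\begin{equation}\label{e:second}
|d_{k+1}-d_k|\le Cr^{k+1}(w_k+d_k)^2\qquad\text{if }r^{k+1}|w_k+d_k|\le\rho .
\end{equation}
Let $S=\sum_{j\ge0}r^{j+1}(2j+3)^2$, and assume that $S\varepsilon\le\rho$ and $CS\varepsilon\le(1-r)/4$. Suppose $|d_j|\le2\varepsilon$ for $0\le j\le k$. For these $j$ we have $|w_j+d_j|\le(2j+3)\varepsilon$, so \eqref{e:second} applies. Summing it gives
\[
|d_{k+1}-d_0|\le CS\varepsilon^2\le(1-r)\varepsilon/4 ,
\]
and hence $|d_{k+1}|\le2\varepsilon$. By induction these bounds hold for all $k$, so $d_{k+1}-d_k=O(k^2r^k)$. Summing twice yields $d_k=b+O(k^2r^k)$ and $w_k=a+bk+o(1)$, with $|b-d_0|\le(1-r)\varepsilon/4$. If $y_{-1}=y_0\ne0$, then $|d_0|=(1-r)\varepsilon/2$, so $b\ne0$.

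If $(a,b)\ne(0,0)$, then $y_{k+1}/y_k\to r$. If $a=b=0$, then $w_k$, $d_k$, and $m_k:=\sup_{j\ge k}(|w_j|+|d_j|)$ all tend to zero. Summing \eqref{e:second} twice from infinity gives, for $j\ge k$,
\[
|d_j|\le\frac{Cr^{j+1}}{1-r}\,m_k^2,\qquad |w_j|\le\frac{Cr^{j+2}}{(1-r)^2}\,m_k^2 .
\]
Thus $m_k\le C(1-r)^{-2}m_k^2$, which forces $m_k=0$ for large $k$.
\end{proof}

After a shift of the index, the expansion and the alternative in Theorem~\ref{t:Rate} apply to every orbit of \eqref{e:mod} that tends to $0$. Such orbits therefore satisfy $|y_{k+1}|\le(r^*+o(1))|y_k|$ with $r^*<L$, which is the acceleration asserted in \cite[Theorem~2.7]{KMO}. For $f_k=f_{[y_k-\delta,y_k+\delta]}$ and large $k$ we have $\|f_k-f^*\|_{L^2}=(f_+-f_-)\sqrt{2|y_k|}$, so
\[
|y_k|=O\big(k(r^*)^k\big),\qquad \|f_k-f^*\|_{L^2}=O\big(k^{1/2}(r^*)^{k/2}\big).
\]
These bounds are stated in \cite{KMO} without the factors $k$ and $k^{1/2}$. The case $b\ne0$ shows that the factors cannot be dropped.

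\section{Discussion and Future Directions}\label{s:Disc}
The proof of Theorem~\ref{t:Stat} does not use the form of the extrapolation \eqref{e:RARM}. It applies to any sequence in $\B$ along which $J$ is nondecreasing and which takes infinitely many RM steps, so other momentum weights and other monotone restart rules need no new analysis. As in \cite{KMO}, the theorem says nothing about runs with only finitely many restarts, and Theorem~\ref{t:Rate} is local. It would be useful to know for which objectives the restart hypothesis can be removed, and whether the \L ojasiewicz approach of \cite{FM} gives convergence of the whole RARM sequence.

\end{document}
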